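# Tight User-level Privacy Amplification for Segmented Aggregation in the Multi-message Shuffle Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a multi-message shuffle protocol, one user may place several data-dependent messages in a shared pool of blanket messages. Wang et al. proposed such a protocol for sets of $s$ items out of $d$, where each user samples items at a rate $\lambda$ set by her privacy level. Their analysis uses group privacy and calls for a blanket that grows as $s^2$. We replace it with a tight analysis. First, we prove an amplification theorem for any number of independent messages from arbitrary randomizers. Its upper and lower Rényi bounds are non-asymptotic and have the same leading term, which depends only on expected message counts. Second, we determine the exact worst-case privacy curve of the set-valued protocol for all parameters. Third, under stated conditions, we show that $\Theta(ds\lambda^2\log(1/\delta)/\epsilon^2)$ blanket messages are necessary and sufficient, with leading constant $4$. This saves a factor of $s$ in blanket traffic and in the squared error it causes. We also show that the earlier guarantee can fail even for $s=1$.

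## 1 Introduction

The shuffle model of differential privacy (DP) places an anonymizing channel between the users and the server [2, 3]. Many of its protocols hide the data among *blanket* messages, which are drawn independently of all inputs. The size of the blanket governs both the communication and the error, so a loose privacy analysis costs in both.

Wang et al. [1] brought segmented privacy levels to the multi-message shuffle model. In their protocol, a user reports each of her $s$ items with a level-dependent probability, and all users share one uniform blanket. Their main theorem [1, Theorem 3] bounds the leakage of one item and multiplies the privacy parameter by $s$. For a user who reports every item, this gives a blanket of size $O(ds^2\log(1/\delta)/\epsilon^2)$.

A tight analysis faces two obstacles.

- *The messages compete for one blanket.* The item counts are in general dependent, and for general randomizers the supports of different messages overlap. Composition therefore does not apply directly. Giving each message its own share of the blanket restores composition, but it also restores the factor $s^2$.
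- *Silence is observable.* Sampling helps only as far as the server cannot tell what was sampled. The total number of messages may give this away.

The contributions of this paper are the following.

- **A multi-message amplification theorem** (Theorems 1 and 2). We bound from both sides the privacy loss of $s$ independent, arbitrarily distributed messages in a common blanket. The bounds do not depend on the size of the message domain.
- **The exact guarantee of the protocol of [1]** (Theorem 3). It holds for all $s$, $d$, sampling rates and blanket sizes. No bound in terms of these parameters can be smaller.
- **The right blanket size** (Theorems 4 and 5, Proposition 1). We prove matching bounds of order $ds\lambda^2\log(1/\delta)/\epsilon^2$. When $\lambda s\to\infty$ and the blanket count is random enough, the privacy curve approaches that of the central Gaussian mechanism.
- **A correction** (Proposition 2). On one instance, [1, Theorem 3] certifies $(1,10^{-35})$-DP, although the protocol has $\delta\ge 1/200$ for every $\epsilon$.

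Section 2 discusses earlier work and Section 3 fixes notation. Section 4 proves the general theorem, and Section 5 treats set-valued data. Section 6 gives the counterexample, and Section 7 concludes.

## 2 Related Works

### 2.1 Privacy Amplification via Shuffling

Most amplification theorems concern one changed message. They include the privacy blanket [4], the clone reductions [5], and the variation-ratio reduction [6] used in [1]. Su, Cheng and Wang [7] compute the best decomposition-based bound. They also point out that the proof in [6] inherits a gap from an early version of [5]. Takagi and Liew [8] identify the parameter that governs one-message asymptotics. For $s=1$, our parameter $\sigma$ is a rescaled reciprocal of their shuffle index.

The closest result for several messages is due to Shvets [9, Section 9]. It gives the likelihood ratio and the leading Gaussian parameter for a fixed number of repetitions of one fixed channel. In our theorem the messages may have different laws, their number and the domain may grow, and the bounds hold at finite size. Han and Niles-Weed [10] and Liang and Han [11] compare shuffled samples with i.i.d. samples. They bound global distances such as $\chi^2$, whereas we need two-sided control of Rényi divergences of high order.

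Our proof reveals the shuffled messages one at a time and tracks the posterior positions of the user's messages. For one message, this idea goes back to Erlingsson et al. [2]. Feldman and Shenfeld [12] use it, with truncated posteriors, for random allocation. They also use the random block partition that appears in our Theorem 4(b). To control $s$ positions at once, we apply the deletion recursion for matchings [21] with an induction in the style of the Lovász local lemma [22].

### 2.2 Segmented and Set-valued Aggregation

Personalization by sampling is due to Jorgensen et al. [18]. Luo et al. [15] analyze a uniform blanket for one item per user. Poisson blankets appear in Ghazi et al. [13], and Murakami et al. [16] combine sampling with per-item dummies.

When each item has its own independent noise, a $\sqrt s$ dependence follows from advanced composition, as in Dong et al. [14]. We claim no novelty for that fact. It does not cover the dependent counts of [1] or general randomizers, and it yields neither exact curves nor lower bounds.

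Feldman, McMillan and Talwar [17] study how observable counts weaken subsampling for a single record, and they mask the counts with random dummies. The same phenomenon drives our counterexample.

## 3 Preliminaries

| Notation | Description |
|---|---|
| $n,\ d,\ s$ | numbers of users, of items, and of items per user |
| $E_1\le\dots\le E_K$ | privacy levels; $n_k$ users choose $E_k$ |
| $\lambda_k$ | sampling rate of level $k$ |
| $m$ | expected number of blanket messages per user |
| $\mu=nm/d$ | expected number of blanket messages per item |
| $\ell$ | $\ln(2/\delta)$, for $\delta\in(0,1)$ |

### 3.1 Divergences and Segmented Differential Privacy

The hockey-stick divergence and the Rényi divergence of order $\alpha>1$ are
$$D_{e^\epsilon}(P\|Q)=\sum_y\big(P(y)-e^\epsilon Q(y)\big)_+,\qquad \mathsf{Ren}_\alpha(P\|Q)=\frac{1}{\alpha-1}\ln\sum_y P(y)^\alpha Q(y)^{1-\alpha}.$$

**Definition 1** (Segmented DP [1]). Fix the users' levels, and let $G(X)$ be the server's view on dataset $X$. User $i$ has $(\epsilon,\delta)$-DP if $D_{e^\epsilon}(G(X)\|G(X'))\le\delta$ whenever $X,X'$ differ only in entry $i$. A protocol satisfies segmented DP if each user of level $k$ has $(E_k,\delta)$-DP.

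The hockey-stick divergence is jointly convex and obeys the data processing inequality. It equals $\sup_S(P(S)-e^\epsilon Q(S))$. Hence, if $\tilde P,\tilde Q$ are within total variation $\beta$ of $P,Q$, then
$$\big|D_{e^\epsilon}(P\|Q)-D_{e^\epsilon}(\tilde P\|\tilde Q)\big|\le(1+e^\epsilon)\beta.\tag{1}$$
For positive $\tilde P,\tilde Q$ and $t>0$, put $Z=\ln(\tilde P/\tilde Q)$ and $\kappa(t)=\ln\mathbb E_{\tilde P}e^{tZ}=t\,\mathsf{Ren}_{1+t}(\tilde P\|\tilde Q)$. Then
$$D_{e^\epsilon}(\tilde P\|\tilde Q)=\mathbb E_{\tilde P}\big(1-e^{\epsilon-Z}\big)_+\le e^{\kappa(t)-t\epsilon}.\tag{2}$$

We also use the maximal form of Bernstein's inequality [20]. Suppose independent centered variables have absolute value at most $q$ and total variance at most $v$. Then some partial sum exceeds $u$ in absolute value with probability at most $2\exp(-u^2/(2v+2qu/3))$.

### 3.2 The Set-valued Protocol

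Each user holds a set of $s$ items from $[d]$. After the levels have been counted anonymously, the protocol runs as follows, with an integer parameter $b\ge m$.

1. A user of level $k$ sends each of her items independently with probability $\lambda_k$.
2. Each user has $b$ blanket slots. Independently, each slot sends a uniform item with probability $\gamma=m/b$ and is otherwise empty.
3. The server counts the copies $C_j$ of each item and outputs $\hat w_j=(C_j-\mu)/\Lambda$, where $\Lambda=\sum_k n_k\lambda_k$.

Algorithm 2 of [1] is the case $b=\lceil m\rceil$. We allow any $b\geq m$, since empty slots cost no communication. We also allow $b=\infty$, in which each user sends $\mathrm{Poisson}(m)$ uniform items. This is the limit of finite $b$ in total variation.

We write $V=n(b-m)$ for the expected number of empty slots. The server's view is equivalent to the histogram $(C_j)$.

### 3.3 The Existing Guarantee

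Let $B_1,B_2$ count items $1$ and $2$ in $n\lceil m\rceil-1$ blanket slots, and let $\xi\sim\mathrm{Bernoulli}(\lambda)$ be independent of them. Set
$$P^\circ=(B_1+\xi,\ B_2),\qquad Q^\circ=(B_1,\ B_2+\xi).$$
Theorem 3 of [1] asserts that if $D_{e^{\epsilon'}}(P^\circ\|Q^\circ)\le\delta'$, then a user of rate $\lambda$ has $(s\epsilon',\,se^{s\epsilon'}\delta')$-DP. We do not rely on this assertion.

## 4 A Multi-message Amplification Framework

### 4.1 Trust Model and Parameters

As in [1], all parties follow the protocol and the server sees only the shuffled messages. Adding the other users' data-dependent messages is post-processing [1, Lemma 2], so it suffices to study one user and the blanket. This reduction loses nothing when those messages are deterministic or known to the server.

Let $\omega$ be a distribution of full support on a finite set $\mathbb Y$, which may contain an empty symbol $\bot$. The blanket consists of $N$ independent draws from $\omega$. The user adds $s$ independent messages, with laws $R_1,\dots,R_s$ on one input and $R'_1,\dots,R'_s$ on another. Let $P$ and $Q$ be the two laws of the shuffled sequence, whose length is $M=N+s$.

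Write $h_j=R_j/\omega$ and $\psi_j=h_j-1$, and define $h'_j,\psi'_j$ likewise. Norms and inner products are those of $L^2(\omega)$. Define
$$\sigma=\frac{1}{\sqrt M}\Big\|\sum_j(h_j-h'_j)\Big\|,\qquad \tau=\frac1{\sqrt M}\max_{a,a'\in[-1,1]^s}\Big\|\sum_j(a_j\psi_j-a'_j\psi'_j)\Big\|,$$
$$q=\max_{j,y}\max\{h_j(y),h'_j(y)\},\qquad \eta=\frac1M\max_y\max\Big\{\sum_jh_j(y),\ \sum_jh'_j(y)\Big\}.$$
The main parameter $\sigma$ depends only on the user's expected message counts. The other three enter through error terms. Directly from the definitions,
$$s\le M\eta,\qquad q\le M\eta,\qquad \sigma^2\le M\eta^2.\tag{3}$$

### 4.2 Locating the User's Messages

Given some of the shuffled messages, the user's positions form a weighted random matching. We first show that its marginals are nearly those of independent choices, however large $s$ is.

**Lemma 1** (Marginals of a lightly loaded matching). Let $(a_{ju})$ be a nonnegative $s\times M$ matrix with row sums $1$ and column sums at most $\rho\le1/4$. Draw an injection $\pi:[s]\to[M]$ with probability proportional to $\prod_ja_{j\pi(j)}$. This law is well defined, and
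$$(1-2\rho)\,a_{ju}\le\Pr[\pi(j)=u]\le\frac{a_{ju}}{1-2\rho}.$$

*Proof.* For $I\subseteq[s]$, let $W_I$ be the total weight of the injections $I\to[M]$. Let $W_I^u$ be the weight of those that avoid $u$. Both equal $1$ for $I=\emptyset$. For $j\notin I$,
$$W_{I\cup\{j\}}=\sum_u a_{ju}W_I^u.\tag{4}$$
We claim that $W_I^u\ge(1-2\rho)W_I$ for all $I$ and $u$. By (4), the claim for $I$ implies $W_{I\cup\{j\}}\ge(1-2\rho)W_I\ge W_I/2$. So, by induction on $|I|$,
$$W_I-W_I^u=\sum_{k\in I}a_{ku}W^u_{I\setminus\{k\}}\le\sum_{k\in I}a_{ku}\cdot2W_I\le2\rho W_I.$$
This proves the claim and shows that every $W_I$ is positive.

Now take $I=[s]\setminus\{j\}$. Then $\Pr[\pi(j)=u]=a_{ju}W_I^u/W_{[s]}$, and both $W_I^u$ and $W_{[s]}$ lie in $[(1-2\rho)W_I,\,W_I]$. ∎

For $\beta\in(0,1)$, define
$$c=6\eta+\sqrt{12\,q\ln(2s/\beta)/M}.$$

**Lemma 2** (Law of the next message). Suppose $c\le1$, and let $(Y_1,\dots,Y_M)\sim P$. There are coefficients $p_{ij}$, determined by $Y_{<i}$, such that
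$$\Pr[Y_i=y\mid Y_{<i}]=\omega(y)\Big(1+\sum_jp_{ij}\psi_j(y)\Big).$$
With probability at least $1-\beta$, we have $|Mp_{ij}-1|\le c$ for all $i$ and $j$.

*Proof.* Generate $P$ by choosing a uniform injection $\pi:[s]\to[M]$. Then, independently, draw position $\pi(j)$ from $R_j$ and every other position from $\omega$. The displayed formula holds with $p_{ij}=\Pr[\pi(j)=i\mid Y_{<i}]$.

By Bayes' rule, the posterior of $\pi$ is proportional to $\prod_jw_{j\pi(j)}$, where $w_{ju}=h_j(Y_u)$ for $u<i$ and $w_{ju}=1$ for $u\ge i$. The column sums of this matrix are at most $M\eta$. Its row sums are
$$S_{ij}=M+\sum_{u<i}\psi_j(Y_u).$$

Put $z=\sqrt{3q\ln(2s/\beta)/M}$, so that $c=2z+6\eta$. Fix $j$ and condition on $\pi$. The variables $h_j(Y_u)$ are independent and lie in $[0,q]$. Their mean is $1$ at a blanket position and $\langle h_j,h_k\rangle$ at position $\pi(k)$. Also $\sum_k\langle h_j,h_k\rangle\le M\eta$.

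It follows that the mean of $S_{ij}-M$ lies in $[-s,M\eta]\subseteq[-M\eta,M\eta]$. The total variance is at most $q\sum_u\mathbb Eh_j(Y_u)\le qM(1+\eta)$. Since $\eta+z/3\le1/6$, Bernstein's inequality gives
$$\Pr\big[\exists i:\ |S_{ij}/M-1|>z+\eta\big]\le2e^{-z^2M/(3q)}=\beta/s.$$

Outside the union of these $s$ events, apply Lemma 1 to $a_{ju}=w_{ju}/S_{ij}$ with $\rho=\eta/(1-z-\eta)$. We have $\rho\le1/4$ because $z+5\eta\le1$. Since $(1-2\rho)(1-z-\eta)=1-c/2$, the lemma gives
$$1-\frac c2\le\frac{1-2\rho}{1+z+\eta}\le Mp_{ij}\le\frac1{1-c/2}\le1+c.\qquad∎$$

### 4.3 Privacy Amplification with Many Messages

**Theorem 1** (Two-sided multi-message amplification). Suppose $c\le1$. There are positive distributions $\tilde P,\tilde Q$, within total variation $\beta$ of $P,Q$ respectively, such that for every $\alpha>1$,
$$\frac\alpha2(\sigma-c\tau)_+^2\,e^{-6\eta(\alpha+1)}\ \le\ \mathsf{Ren}_\alpha(\tilde P\|\tilde Q)\ \le\ \frac\alpha2(\sigma+c\tau)^2\,e^{6\eta(\alpha+1)}.$$

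*Proof.* Define $\tilde P$ one position at a time. After a given prefix, draw the next message from $\omega\cdot(1+g)$, where $g=\sum_j\tilde p_j\psi_j$. If the prefix has positive probability under $P$ and $|Mp_{ij}-1|\le c$ for all $j$, take $\tilde p_j=p_{ij}$. Otherwise take $\tilde p_j=1/M$.

In both cases $g$ has mean zero and $-\sum_j\tilde p_j\le g\le\sum_j\tilde p_jh_j$. Hence $|g|\le2\eta\le1/3$, and $\tilde P$ is a positive distribution. It agrees with $P$ on the event of Lemma 2, so their distance is at most $\beta$. Define $\tilde Q$ and $g'$ in the same way.

After any prefix, there are $a,a'\in[-1,1]^s$ with
$$M(g-g')=\sum_j(\psi_j-\psi'_j)+c\sum_j(a_j\psi_j-a'_j\psi'_j).$$
Therefore $(\sigma-c\tau)_+^2\le M\|g-g'\|^2\le(\sigma+c\tau)^2$.

Expand $r^\alpha$ to second order around $1$, at $r=(1+g)/(1+g')$. The linear term sums to zero, which leaves
$$\sum_y\omega\,(1+g)^\alpha(1+g')^{1-\alpha}=1+\frac{\alpha(\alpha-1)}2\sum_y\omega\,(g-g')^2\,\frac{\varrho^{\alpha-2}}{1+g'},$$
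where $\varrho(y)$ lies between $1$ and $r(y)$. Both $|\ln\varrho|$ and $|\ln(1+g')|$ are at most $\ln\frac{1+2\eta}{1-2\eta}\le5\eta$. Moreover $|\alpha-2|+1\le\alpha+1$. So, after every prefix, the sum lies between $1+H_-/M$ and $1+H_+/M$, where
$$H_\pm=\frac{\alpha(\alpha-1)}2(\sigma\pm c\tau)_+^2\,e^{\pm5\eta(\alpha+1)}.$$
Summing out $y_M,y_{M-1},\dots,y_1$ in turn gives
$$M\ln(1+H_-/M)\le(\alpha-1)\,\mathsf{Ren}_\alpha(\tilde P\|\tilde Q)\le H_+.$$
By (3), $1+H_-/M\le1+(\alpha\eta)^2/2\le e^{\alpha\eta}$. Since $\ln(1+x)\ge x/(1+x)$, the left side is at least $H_-e^{-\alpha\eta}$. ∎

**Corollary 1** (Closed-form guarantee). Let $0<\epsilon\le\ell$ and $\beta=\delta/(2+2e^\epsilon)$. If $c\le1$ and
$$\epsilon\ge\max\{3(\sigma+c\tau)\sqrt\ell,\ 24\eta\ell\},$$
then $D_{e^\epsilon}(P\|Q)\le\delta$. In particular, this holds when
$$\sigma^2\le\frac{\epsilon^2}{36\ell},\qquad\tau^2\le\frac{\epsilon^2}{9\ell},\qquad\frac1\eta\ge\max\Big\{\frac{24\ell}\epsilon,\ 192\big(2\ell+\ln(4s)\big)\Big\}.\tag{5}$$

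*Proof.* Take $t=2\ell/\epsilon\ge2$. Theorem 1 gives $\kappa(t)\le\frac34t^2\cdot\frac{\epsilon^2}{9\ell}\cdot e^{12\eta t}\le e\ell/3\le\ell$. By (2), $D_{e^\epsilon}(\tilde P\|\tilde Q)\le e^{-\ell}=\delta/2$, and (1) adds at most $\delta/2$.

For the last statement, note that $\ln(2s/\beta)\le2\ell+\ln(4s)$. With $q\le M\eta$, condition (5) gives $c\le\frac14+\frac14$. Hence $\sigma+c\tau\le\epsilon/(3\sqrt\ell)$. ∎

The lower half of Theorem 1 identifies the true privacy curve. Let
$$\delta_{\rm G}(\epsilon,\sigma)=\Phi(\sigma/2-\epsilon/\sigma)-e^\epsilon\,\Phi(-\sigma/2-\epsilon/\sigma),$$
where $\Phi$ is the standard normal distribution function. This is the exact curve of a Gaussian mechanism whose sensitivity is $\sigma$ standard deviations [19]. Equivalently, it is $\mathbb E(1-e^{\epsilon-Z})_+$ for $Z\sim\mathcal N(\sigma^2/2,\sigma^2)$.

**Theorem 2** (Sharp asymptotics). Fix $\epsilon>0$. Consider a sequence of instances with $\sigma>0$, $\tau=O(\sigma)$, $\eta=o(\sigma^2)$ and $q\ln s=o(M)$.

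(a) If $\sigma\to\sigma_0\in(0,\infty)$, then $D_{e^\epsilon}(P\|Q)\to\delta_{\rm G}(\epsilon,\sigma_0)$.

(b) If $\sigma\to0$, then $D_{e^\epsilon}(P\|Q)=\exp\big(-(1+o(1))\,\epsilon^2/(2\sigma^2)\big)$.

*Proof.* (a) Take $\beta=\eta\to0$. By (3), $c\to0$. Theorem 1 then gives $\kappa(t)\to t(t+1)\sigma_0^2/2$ for every $t>0$. The limit is the cumulant generating function of $\mathcal N(\sigma_0^2/2,\sigma_0^2)$.

Tilt $\tilde P$ by $e^{Z-\kappa(1)}$. The moment generating functions of $Z$ under the tilted laws converge near zero. So these laws converge weakly to the correspondingly tilted normal law. By (2), $D_{e^\epsilon}(\tilde P\|\tilde Q)$ is $e^{\kappa(1)}$ times the tilted expectation of $e^{-Z}(1-e^{\epsilon-Z})_+$, a bounded continuous function. It therefore tends to $\delta_{\rm G}(\epsilon,\sigma_0)$, and (1) transfers the limit to $P,Q$.

(b) Put $A=\epsilon^2/\sigma^2$, $t=A/\epsilon$ and $\beta=e^{-A}$. Then $t\to\infty$, $\eta t\to0$ and $c\to0$. By Theorem 1, $\kappa(ut)=(u^2/2+o(1))A$ for each fixed $u>0$. With $u=1$, (2) gives the upper bound.

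For the lower bound, fix $\theta>0$, let $u=1+2\theta$, and tilt $\tilde P$ by $e^{utZ-\kappa(ut)}$. Chernoff bounds with parameters $\pm\theta t$ show that $|Z/\epsilon-u|\ge\theta$ has tilted probability at most $2e^{-(\theta^2/2+o(1))A}$. Undoing the tilt, we eventually have
$$\tilde P\big[|Z/\epsilon-u|<\theta\big]\ge\tfrac12\,e^{\kappa(ut)-u(u+\theta)A}=e^{-(u^2/2+u\theta+o(1))A}.$$
On this event $1-e^{\epsilon-Z}\ge1-e^{-\theta\epsilon}$. Now apply (2) and let $\theta\downarrow0$. The error in (1) is $O(e^{-A})$, which affects neither bound. ∎

Two remarks explain the role of $\tau$.

First, $\tau=O(\sigma)$ holds for disjoint sets under any symmetric item randomizer. Suppose $\omega$ is the average of the $d$ item laws, and any two of their densities are at squared distance $\chi$. The centered densities then form a regular simplex, with Gram matrix $\frac\chi2(\mathrm{Id}-\mathbf 1\mathbf 1^\top/d)$. For disjoint sets this gives $\sigma^2=s\chi/M$ and $\tau\le\sqrt2\,\sigma$, however much the supports overlap.

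Second, the term $c\tau$ cannot be dropped. Let $\omega$ be uniform on $\{0,1\}$, let $R_1,R_2$ be the two point masses, and let $R'_1=R'_2=\omega$. Then $\sigma=0$, yet $P$ and $Q$ differ by $1/(M(M-1))$ on the event $Y_1=Y_2$. Theorem 1 allows $\beta$ to be exponentially smaller than this.

## 5 Tight Analyses of the Set-valued Protocol

Throughout this section, the protected user has rate $\lambda\in(0,1]$.

### 5.1 Privacy Guarantees

#### 5.1.1 The Exact Privacy Curve

Let $\nu$ be the law of the total blanket count, namely $\mathrm{Binomial}(nb,\gamma)$ or $\mathrm{Poisson}(nm)$. Let $P_x$ be the law of the histogram formed by the blanket and one user holding $x$. Summing over the sampled subset gives, for $v\in\mathbb Z_{\ge0}^d$ with total $|v|$,
$$P_x(v)=\frac1{\prod_jv_j!}\sum_{k=0}^{\min\{s,|v|\}}\lambda^k(1-\lambda)^{s-k}\,\nu(|v|-k)\,\frac{(|v|-k)!}{d^{\,|v|-k}}\;e_k\big((v_j)_{j\in x}\big).\tag{6}$$
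Here $e_k$ is the elementary symmetric polynomial of degree $k$. By symmetry, $D_{e^\epsilon}(P_x\|P_{x'})$ depends on the sets only through $r=|x\setminus x'|$. Call it $\Delta_r(\epsilon)$, and put $\Delta=\Delta_{\min\{s,d-s\}}$.

**Lemma 3** (Less overlap leaks more). If $r<\min\{s,d-s\}$, then $\Delta_r(\epsilon)\le\Delta_{r+1}(\epsilon)$.

*Proof.* Take $x,x'$ with $|x\setminus x'|=r$. Choose $j\in x\cap x'$ and $j'\notin x\cup x'$. Let $x''$ be $x'$ with $j$ replaced by $j'$, so that $|x\setminus x''|=r+1$. Write $\bar v$ for $v$ with coordinates $j,j'$ exchanged. Then $P_{x''}(v)=P_{x'}(\bar v)$.

Histograms with $v_j=v_{j'}$ contribute equally to the two divergences. Suppose $v_j>v_{j'}$. By (6),
$$f_1:=P_x(v)\ge f_2:=P_x(\bar v),\qquad g_1:=e^\epsilon P_{x'}(v)\ge g_2:=e^\epsilon P_{x'}(\bar v).$$
The pair $\{v,\bar v\}$ contributes $(f_1-g_1)_++(f_2-g_2)_+$ to $\Delta_r$. It contributes $(f_1-g_2)_++(f_2-g_1)_+$ to $\Delta_{r+1}$. The two pairs of arguments have the same sum, and $f_1-g_2$ is the largest of the four. By convexity of the positive part, the second contribution is at least the first. ∎

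**Theorem 3** (Exact privacy guarantee). For all parameters and all $X,X'$ that differ only at the protected user,
$$D_{e^\epsilon}(G(X)\|G(X'))\le\Delta(\epsilon)\qquad\text{for every }\epsilon\ge0.$$
One pair $X,X'$ attains equality for every $\epsilon$ in each of the following cases:

(i) the other users' rates lie in $\{0,1\}$;

(ii) $b=\infty$ and $d\ge3s$, whatever the other users' rates.

Moreover, for $b=\infty$,
$$\Delta_r(\epsilon)=\mathbb E\Big(\prod_{j\le r}F_j-e^\epsilon\prod_{j\le r}F'_j\Big)_+,$$
where the $F_j,F'_j$ are independent copies of $1-\lambda+\lambda\,\mathrm{Poisson}(\mu)/\mu$.

*Proof.* The inequality follows from post-processing and Lemma 3. In case (i), the other users add a deterministic vector, which does not change the divergence.

For $b=\infty$, formula (6) factors as
$$P_x(v)=\prod_{j\in[d]}\frac{e^{-\mu}\mu^{v_j}}{v_j!}\cdot\prod_{j\in x}\Big(1-\lambda+\frac{\lambda v_j}\mu\Big).$$
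Summing out the coordinates outside the symmetric difference of $x$ and $x'$ gives the formula for $\Delta_r$. In case (ii), take $x,x'$ disjoint and give every other user a set disjoint from both. The counts on $x\cup x'$ alone then have divergence $\Delta_s(\epsilon)$. ∎

Like the bound in [1], $\Delta$ does not involve the other users' rates. By case (i), it is the smallest valid bound with this property.

#### 5.1.2 Sufficient Blanket Size

Define
$$U(\lambda,\epsilon)=\max\Big\{\frac{72\,s\lambda^2\ell}{\epsilon^2},\ \frac{24\,\lambda\ell}{\epsilon},\ 192\,\lambda\big(2\ell+\ln(4s)\big)\Big\}.$$

**Theorem 4** (A blanket linear in $s$ suffices). Let $0<\epsilon\le\ell$.

(a) If $\mu\ge U(\lambda,\epsilon)$ and $V\ge s\,U(1,\epsilon)$, then $\Delta(\epsilon)\le\delta$.

(b) Let $d\ge2s$ and $\bar\lambda=\min\{1,\,2\lambda+\ell/s\}$. If $\mu\ge4U(\bar\lambda,\epsilon)$, then $\Delta(\epsilon)\le2\delta$, with no condition on $V$.

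*Proof.* (a) By taking a limit, we may assume $b$ is finite. Apply Section 4 with $\mathbb Y=[d]\cup\{\bot\}$, $N=nb$, $\omega(j)=\gamma/d$ and $\omega(\bot)=1-\gamma$. The histogram determines the number of empty symbols, so it is equivalent to the shuffled sequence.

The message for item $j$ has density $\lambda d/\gamma$ at $j$, density $(1-\lambda)/(1-\gamma)$ at $\bot$, and density zero elsewhere. Centering does not increase a norm, so $\|\sum_ja_j\psi_j\|\le\|\sum_ja_jh_j\|\le\|\sum_jh_j\|$. For $|x\setminus x'|=r$ we obtain
$$\sigma^2=\frac NM\cdot\frac{2r\lambda^2}\mu,\qquad\tau^2\le4\Big(\frac{s\lambda^2}\mu+\frac{s^2}V\Big),\qquad\eta\le\max\Big\{\frac\lambda\mu,\frac sV\Big\}.\tag{7}$$
The hypotheses now imply (5), and Corollary 1 applies.

(b) By Lemma 3, take $x,x'$ disjoint, and index each by $[s]$. Let $T$ be the blanket count and $J$ the number of sampled items. Their joint law is the same under both inputs. Chernoff bounds give
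$$\Pr[J>2\lambda s+\ell]\le e^{(e-1)\lambda s-2\lambda s-\ell}\le\frac\delta2,\qquad\Pr[T<d\mu/2]\le e^{-d\mu/8}\le\frac\delta2.$$
The last step uses $d\mu/8\ge384\,s\bar\lambda\ell$ and $s\bar\lambda\ge\ln2$. By joint convexity, it suffices to bound the divergence by $\delta$ for fixed $T\ge d\mu/2$ and $J\le\bar\lambda s$. For $J=0$ the two laws coincide.

For $J\ge1$, let $k=\lfloor s/J\rfloor\ge s/(2J)$. Order $[s]$ uniformly at random, cut the first $Jk$ indices into $J$ blocks of size $k$, and pick one uniform index from each block. By symmetry, the result is a uniform $J$-subset.

Condition also on the ordering. The user now sends $J$ independent messages, each with density $d/k$ on its own block, into $T$ uniform blanket messages. Hence
$$\sigma^2\le\frac{2Jd}{kT}\le\frac{8s\bar\lambda^2}\mu,\qquad\tau^2\le\frac{4Jd}{kT}\le\frac{16s\bar\lambda^2}\mu,\qquad\eta\le\frac d{kT}\le\frac{4\bar\lambda}\mu.$$
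These bounds imply (5). Corollary 1 and joint convexity finish the proof. ∎

The condition on $V$ in part (a) always holds for $b=\infty$. For the unmodified protocol of [1], it holds when $m\le1/2$ and $n\ge2sU(1,\epsilon)$. Part (b) covers the unmodified protocol for every $m$.

#### 5.1.3 Necessary Blanket Size and the Sharp Constant

**Proposition 1** (Blanket lower bound). Let $d\ge3s$ and $\lambda s\ge4\epsilon>0$. If the protected user has $(\epsilon,\delta)$-DP, then, whatever $b$ and the other users' rates,
$$\mu\ge\frac{s\lambda^2}{18\epsilon^2}\Big(\ln\frac{\epsilon^2}\delta-5\epsilon\Big).$$

*Proof.* Take $x,x'$ disjoint, and give the other users a set disjoint from both. Let $P,Q$ be the two views, and let $W=\sum_{j\in x}C_j-\sum_{j\in x'}C_j$.

Then $W=B+J$ under $P$ and $W=B-J$ under $Q$. Here $J\sim\mathrm{Binomial}(s,\lambda)$, and the blanket's independent contribution $B$ satisfies
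$$1\le\mathbb Ee^{uB}\le e^{2s\mu(\cosh u-1)}.$$
Set $\theta=2\epsilon/(\lambda s)\le1/2$. Jensen's inequality gives $\mathbb Ee^{\theta J}\ge e^{2\epsilon}$, while $\mathbb Ee^{-\theta J}\le1$. Therefore
$$\epsilon e^\epsilon\le\mathbb E_Pe^{\theta W}-e^\epsilon\,\mathbb E_Qe^{\theta W}\le\sum(P-e^\epsilon Q)_+\,e^{\theta W}\le\sqrt{\delta\,\mathbb E_Pe^{2\theta W}}.$$
The last step is Cauchy–Schwarz, since $(P-e^\epsilon Q)_+$ is at most $P$ and has mass at most $\delta$.

On $[0,1]$ we have $\cosh u-1\le0.55u^2$ and $e^u-1\le1.75u$. Hence $\ln\mathbb E_Pe^{2\theta W}\le18\mu\epsilon^2/(s\lambda^2)+7\epsilon$. Squaring and taking logarithms gives the claim. ∎

Suppose $d\ge3s$, $\epsilon\le1$, $\lambda s\ge4\epsilon$ and $\delta\le\min\{1/s,\,e^{-10}\epsilon^4\}$. Suppose also that either $V\ge sU(1,\epsilon)$ or $\lambda s\ge\ell$. Theorem 4 and Proposition 1 then show that the required blanket size is
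$$nm=\Theta\big(ds\lambda^2\log(1/\delta)/\epsilon^2\big).$$
The next theorem determines the constant.

**Theorem 5** (Sharp privacy of the protocol). Fix $\epsilon>0$ and put $\sigma_s^2=2s\lambda^2/\mu$. Consider parameters with $d\ge2s$, $\lambda s\to\infty$, $\lambda\ln s=o(\mu)$ and $V\ge s\mu/\lambda^2$.

(a) If $\sigma_s\to\sigma_0\in(0,\infty)$, then $\Delta(\epsilon)\to\delta_{\rm G}(\epsilon,\sigma_0)$.

(b) If $\sigma_s\to0$, then
$$nm=(4+o(1))\,\frac{ds\lambda^2}{\epsilon^2}\,\ln\frac1{\Delta(\epsilon)}.$$

*Proof.* If $b=\infty$, replace it in each instance by a finite $b$ so large that the change allowed by (1) is negligible. Use (7) with $r=s$. It gives $\tau\le2\sigma_s$ and
$$\eta\le\lambda/\mu=\sigma_s^2/(2\lambda s)=o(\sigma_s^2).$$
By (3), $N/M\ge1-\eta\to1$, so $\sigma\sim\sigma_s$. Also $q\ln s/M\le\lambda\ln s/\mu\to0$. Now apply Theorem 2, and use $nm=d\mu$ in part (b). ∎

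The limit in (a) is the curve of a trusted curator who adds Gaussian noise of variance $\mu$ to each weighted count, at sensitivity $\lambda\sqrt{2s}$. So, to leading order, neither sampling nor sharing the blanket costs any privacy beyond that mechanism.

### 5.2 Choosing Protocol Parameters

Theorem 4 gives the parameters in closed form. Choose a threshold $0<E_*\le\ell$, and set
$$\lambda_k=\min\{1,\,E_k/E_*\},\qquad m=\frac dn\,U(1,E_*).$$
Choose $b$ so that $V\ge s\,U(1,\min\{E_1,E_*\})$, for example $b=\infty$.

**Corollary 2** (Privacy and utility). With these parameters, the protocol satisfies segmented DP. Suppose the sets are i.i.d. with item frequencies $w_j$, the level counts are exact, and $E_*=O(1)$. Then $m=O(ds\ell/(nE_*^2))$ and
$$\sum_j\mathbb E(\hat w_j-w_j)^2\le\frac s\Lambda+O\bigg(\frac{d\,s\,\ell}{\big(\sum_kn_k\min\{E_k,E_*\}\big)^2}\bigg).$$

*Proof.* Put $\epsilon_k=\lambda_kE_*=\min\{E_k,E_*\}$. Then $U(\lambda_k,\epsilon_k)\le U(1,E_*)=\mu$ and $V\ge sU(1,\epsilon_k)$. By Theorems 3 and 4(a), each user of level $k$ has $(\epsilon_k,\delta)$-DP.

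As in [1], $C_j$ has mean $\mu+w_j\Lambda$ and variance at most its mean. The total squared error is thus at most $(d\mu+s\Lambda)/\Lambda^2$. Finally, $\mu=O(s\ell/E_*^2)$ when $E_*=O(1)$. ∎

The calibration of [1] has $s^2$ in place of $s$, both in $m$ and in the second error term.

## 6 A Numerical Counterexample

The pair $(P^\circ,Q^\circ)$ records only two item counts. For finite $b$, formula (6) also depends on the total number of messages. The following instance shows that this total cannot be ignored.

**Proposition 2** (Failure of the two-count bound). Let $s=m=b=1$ and $d=n\ge80$. Give the protected user rate $\lambda=1/50$ and all other users rate $1$. Then [1, Theorem 3] asserts $(1,10^{-35})$-DP for that user. In fact, she has $(\epsilon,\delta)$-DP only if $\delta\ge1/200$, whatever $\epsilon$ is.

*Proof.* Let $p$ be the law of $(B_1,B_2)$, a trinomial law with $n-1$ trials. For $i+j\le40$,
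$$\frac{p(i-1,j)}{p(i,j)}=\frac{i(n-2)}{n-i-j}\le80,\qquad\text{so}\qquad\frac{P^\circ(i,j)}{Q^\circ(i,j)}\le1+\frac{80\lambda}{1-\lambda}<e.$$
Hence $D_e(P^\circ\|Q^\circ)\le\Pr[B_1+B_2\ge40]\le2^{40}/40!<10^{-35}/e$. This yields the asserted guarantee.

Now let all other users hold item $3$. Consider the event that exactly $2n$ messages arrive and none equals $2$. The blanket and the other users always supply $2n-1$ messages, so the event requires the protected user to send her item. If she holds item $2$, the event is impossible. If she holds item $1$, it has probability $\lambda(1-1/n)^n\ge1/200$. ∎

The example refutes the upper bound of [1] as a statement about all parameters. It does not show that any particular experiment in that paper violates its target. Theorem 3 gives a valid guarantee for every configuration.

## 7 Conclusion

We have shown that the privacy of many independent messages in a shared blanket is governed, to leading order, by the $L^2$ distance between their expected counts. For the segmented protocol of Wang et al., we obtained the exact worst-case privacy curve. We also reduced the blanket requirement from quadratic to linear in the set size, with a matching lower bound and a sharp constant.

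**Discussion on Scope.** The constants in Theorem 4 are not optimized, and a deployment should calibrate with Theorem 3. The choice $b=\infty$ is the most convenient, because its curve is that of a product of one-dimensional pairs.

For the unmodified protocol with $m$ at or just below an integer, Theorem 3 is still exact. In that case, however, we determine the order of the blanket size only when $\lambda s\ge\ell$, and we do not determine its constant. Our lower bounds concern the blanket protocols studied here, not all shuffle protocols. The anonymization of privacy levels is unchanged from [1].
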